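# A Wide Range No-Regret Theorem with Imperfect Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehrer (2003) showed that, for any distribution $\mu$ over history-dependent alternatives, a decision maker who observes the states can be regret free against $\mu$-almost every alternative. He conjectured an extension to imperfect monitoring. We consider finite problems with random signals. Alternatives depend on the observed history and on the current action, and are given Rustichini's worst-case valuation. For every signal structure and every $\mu$, one strategy is regret free against $\mu$-almost every alternative whose number of active periods up to time $n$ outgrows $\sqrt{n\log\log n}$. This order cannot be lowered, even for a two-armed bandit. In a problem of *depth* $d$ the threshold drops to $n^{1/d}(\log\log n)^{1-1/d}$, which is sharp for some problem of each finite depth $d\ge2$. No threshold is needed exactly when the depth is infinite. If activeness ignores the current action, any threshold that tends to infinity suffices, but it cannot always be removed.

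*Journal of Economic Literature* classification: C72, D81, D83

## 1. Introduction

A decision maker who acts repeatedly may judge her strategy by asking what she would have earned had she replaced some of her actions by others. In Lehrer (2003) such an alternative consists of a replacing scheme, which says what to play instead, and an activeness function, which says in which periods the comparison is made. His wide range no-regret theorem states that for any distribution $\mu$ over alternatives there is a strategy with no regret against $\mu$-almost any of them. The theorem requires that the state be revealed after every period.

Suppose now that the decision maker receives only a signal, whose law depends on the state and on her action. Rustichini (1999) showed that she can still match every stationary strategy, when that strategy is evaluated at the worst distribution of states consistent with the signals. Lehrer (2003, Section 8.4) conjectured that this extends to a wide range of alternatives. To our knowledge the conjecture has remained open.

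The difficulty is that information has a price. The decision maker may have to play actions that she believes to be bad, only to see their signals. If she does so often, she is caught by an alternative that is active whenever she explores. If she does so rarely, she is caught by an alternative that is active on a short stretch that she failed to examine. The question is therefore how seldom an alternative may be active.

We prove the conjecture, for every finite signal structure and every $\mu$, for the alternatives whose number of active periods outgrows $\sqrt{n\log\log n}$. We also show that this order, including the iterated logarithm, is the best possible.

A finer result depends on the depth $d$ of the problem, which is the length of an elimination procedure on actions. The threshold $n^{1/d}(\log\log n)^{1-1/d}$ suffices. It is sharp in every problem of depth 2, and in some problem of each greater finite depth. The theorem holds with no threshold if and only if $d=\infty$. Perfect monitoring has infinite depth, so Lehrer's theorem is a special case. Rustichini's theorem follows once finitely many lotteries are admitted as actions.

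Finally, we consider activeness functions that do not see the current action. Here the threshold may grow arbitrarily slowly, and none is needed when $\mu$ has a countable support. For general $\mu$, however, the statement without a threshold is false, even for a two-armed bandit.

Section 2 presents the model and Section 3 gives examples. Section 4 reviews earlier results, and Section 5 states the theorems. Section 6 constructs the strategy. The theorems are proved in Section 7, and Section 8 contains final remarks.

## 2. The Model

The sets $\Omega$ of states, $A$ of actions and $S$ of signals are finite. If at period $t$ the state is $\omega_t$ and the action is $a_t$, the decision maker earns $u(\omega_t,a_t)$ and observes only a signal $s_t$, drawn from $\sigma(\cdot\mid\omega_t,a_t)$. Functions on $\Omega$ are extended linearly to $\Delta(\Omega)$.

A history is a list $h_n=(a_1,s_1,\dots,a_n,s_n)$, and $\mathcal H$ is the set of all histories, including the empty one. A strategy is a function $f:\mathcal H\to\Delta(A)$. Together with a sequence of states $\boldsymbol\omega=(\omega_1,\omega_2,\dots)$, it induces a probability $P_{\boldsymbol\omega,f}$ over plays.

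**Definition.** An *alternative* is a pair $(g,I)$, made of a *replacing scheme* $g:\mathcal H\times A\to A$ and an *activeness function* $I:\mathcal H\times A\to\{0,1\}$. It is *action-blind* if $I(h,a)$ does not depend on $a$.

The set $\mathcal R$ of alternatives carries the product $\sigma$-field. We write $b^*$ for the scheme that always recommends $b$, and $I_a$ for the function that is active exactly when $a$ is played.

For nonempty $B\subseteq A$, write $q\sim_Bq'$ if $\sigma(\cdot\mid q,a)=\sigma(\cdot\mid q',a)$ for all $a\in B$. An alternative is evaluated by a function $w$, which is one of the following:

- the *exact valuation* $w(q,b)=u(q,b)$, used by Lehrer;
- the *worst-case valuation* $w(q,b)=\min\{u(q',b):q'\sim_Aq\}$, used by Rustichini.

For a finite set $T$ of periods, let $q_T$ be the empirical distribution of the states in $T$. Put
$$G(T;a,b)=|T|\,[w(q_T,b)-u(q_T,a)],\qquad G(\emptyset;a,b)=0.$$
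Given $(g,I)$, let $T_n^{a,b}$ be the set of periods $t\le n$ with $a_t=a$, $I(h_{t-1},a)=1$ and $g(h_{t-1},a)=b$. The number of active periods and the *regret* are
$$N_n=\sum_{a,b}|T^{a,b}_n|,\qquad R_n=\sum_{a,b}G(T_n^{a,b};a,b).$$

**Definition.** A strategy $f$ is *as good as* $(g,I)$ at $\boldsymbol\omega$ if, $P_{\boldsymbol\omega,f}$-almost surely, $N_n\to\infty$ implies $\limsup_n R_n/N_n\le0$.

Under the exact valuation this is Lehrer's criterion. Under perfect monitoring the two valuations coincide.

Let $V_B\subseteq\mathbb R^\Omega$ be the span of the functions $\sigma(s\mid\cdot,a)$, for $a\in B$ and $s\in S$. It contains the constants. The following use of duality is standard in this area (see Perchet, 2011).

**Lemma 1.** *For every $\rho\in\mathbb R^\Omega$ and nonempty $B$ there is a finite set $F\subseteq\{\ell\in V_B:\ell\le\rho\}$ such that, for all $q$,*
$$\min\{\rho(q'):q'\sim_Bq\}=\max_{\ell\in F}\ell(q).$$

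*Proof.* By linear programming duality, the minimum equals the maximum of $\ell(q)$ over the polyhedron $\{\ell\in V_B:\ell\le\rho\}$. This polyhedron contains no line and does not depend on $q$. Let $F$ be its set of vertices. ∎

Thus, under either valuation, $w(\cdot,b)-u(\cdot,a)$ is the maximum of finitely many linear functions, which we call its *pieces*. Moreover, $G(T;a,b)$ is the maximum of $\sum_{t\in T}\ell(\omega_t)$ over these pieces $\ell$. Fix $\Lambda\ge1$ that bounds all the pieces in absolute value. Adding one period to $T$ changes $G$ by at most $\Lambda$.

Let $v(q)=\max_bw(q,b)$. An action $a$ is *adequate* at $q$ if $u(q,a)\ge v(q)$. Denote by $\mathrm{Ad}_q(B)$ the set of actions that are adequate at every $q'\sim_Bq$. These are the actions that the signals of $B$ can certify.

**Definition.** Let $B_0(q)=A$, and let $B_{i+1}(q)=\mathrm{Ad}_q(B_i(q))$ as long as $B_i(q)\ne\emptyset$. Let $d(q)$ be the first $i$ with $B_i(q)=\emptyset$, and $d(q)=\infty$ if there is none. The *depth* of the problem is $d=\min_qd(q)$.

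Since $\mathrm{Ad}_q$ is monotone, the sets $B_i(q)$ decrease. For the same reason,
$$d(q)=\infty\iff B\subseteq \mathrm{Ad}_q(B)\text{ for some nonempty }B. \tag{1}$$

**Remark 1.** Under the worst-case valuation, $d\ge2$ for every signal structure. Indeed, if $a$ maximizes $w(q,\cdot)$ and $q'\sim_Aq$, then $u(q',a)\ge w(q,a)=v(q')$.

## 3. Examples

**Example 1.** Suppose that the signal does not depend on the action, as under perfect monitoring. Then all the relations $\sim_B$ coincide, and $B_i(q)=B_1(q)$ for all $i\geq1$. Under the worst-case valuation the depth is therefore infinite.

**Example 2 (a two-armed bandit).** Let $\Omega=\{0,1\}^2$ and $A=\{1,2\}$. Action $a$ pays, and reveals, coordinate $a$ of the state. The two valuations coincide. If the coordinates have means $2/3$ and $1/3$ under $q$, then $B_1(q)=\{1\}$. The signals of arm 1 do not rule out that arm 2 is better, so $B_2(q)=\emptyset$. The depth is 2.

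**Example 3 (any finite depth).** Fix $d\ge3$ and use the worst-case valuation. Let $\Omega=\{-1,0,1\}^{d-1}$, with coordinates $\omega^j$. There is one action $o$ of *rank* 0. For $1\le i\le d-1$ there are two actions $(i,\tau)$, $\tau=\pm1$, of rank $i$. The payoffs are
$$u(\omega,o)=-1,\qquad u(\omega,(i,\tau))=\tau4^{-i}\omega^i+\sum_{j\ne i}4^{-j}|\omega^j|.$$
An action of rank $i<d-1$ reveals an index $j$, uniform in $\{i+1,\dots,d-1\}$, together with a sign that is positive with probability $(2+\omega^j)/4$. Actions of rank $d-1$ reveal nothing.

Let $m_j$ be the mean of $\omega^j$ under $q$. An action of rank $i$ identifies exactly the means $m_j$ with $j>i$. Any vector of means is attained by a *tight* distribution, one under which the mean of $|\omega^j|$ is $|m_j|$ for all $j$. Hence
$$w(q,(i,\tau))=\tau4^{-i}m_i+\sum_{j\ne i}4^{-j}|m_j|,\qquad v(q)=\sum_j4^{-j}|m_j|. \tag{2}$$
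So $o$ is never adequate. Action $(i,\tau)$ is adequate if $\tau m_i\ge0$, and at a tight distribution it is adequate only then. By induction, for $i\geq 1$,
$$B_i(q)=\{(j,\tau):j\ge i,\ \tau m_j\ge0\}.$$
The depth is $d$.

## 4. Existing Related Results

### 4.1 Perfect Monitoring

**Theorem (Lehrer, 2003).** *Suppose that $s_t=\omega_t$. For every distribution $\mu$ on $\mathcal R$ there is a strategy that, at every $\boldsymbol\omega$, is as good as $\mu$-almost every alternative.*

Blum and Mansour (2007) and Khot and Ponnuswami (2008) gave finite-time bounds for finite families of such alternatives. Hait, Li, Luo and Zhang (2025) gave prior-dependent bounds for stationary replacements. These bounds assume full information.

### 4.2 Imperfect Monitoring

**Theorem (Rustichini, 1999).** *Let $q_n$ be the empirical distribution of the first $n$ states. There is a strategy such that at every $\boldsymbol\omega$, almost surely,*
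$$\liminf_n\Big[\frac1n\sum_{t\le n}u(\omega_t,a_t)-\max_{x\in\Delta(A)}\min_{q\sim_Aq_n}u(q,x)\Big]\ge0.$$

Rates were obtained by Lugosi, Mannor and Stoltz (2008), Perchet (2011) and Lattimore (2022). The worst-case order of the cumulative regret is $n^{2/3}$.

The results closest to ours are the internal no-regret theorems of Lehrer and Solan (2016) and Perchet (2011), and the swap regret theorem of Mannor, Perchet and Stoltz (2014). They treat stationary replacements rather than a distribution over history-dependent alternatives.

### 4.3 Subsets of Periods

Blum and Lykouris (2020) bound the regret on finitely many overlapping subsets of periods when feedback must be paid for. Their subsets do not depend on the current action. Daniely, Gonen and Shalev-Shwartz (2015) show that bandit feedback rules out near-optimal regret on all intervals at once. Our lower bounds share their idea of hiding a change in a rarely sampled block.

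A condition related to (1), under which an action's own feedback certifies its optimality, appears in the work of Vaidehi S. (2026) on greedy learning with i.i.d. states.

## 5. Wide Range No-Regret with Imperfect Monitoring

Let $\lambda(n)=\max\{1,\log\log n\}$, with $\lambda(1)=1$. For finite $d$ let
$$\varphi_d(n)=n^{1/d}\lambda(n)^{1-1/d}.$$
For $d\ge2$ we have $\varphi_d(n)\le\varphi_2(n)=\sqrt{n\lambda(n)}$.

**Theorem 1.** *Suppose that the depth $d$ is at least 2, as it always is under the worst-case valuation. There is a constant $C$, depending only on the problem, with the following property. For every distribution $\mu$ on $\mathcal R$ there is a strategy $f$ such that, for every $\boldsymbol\omega$ and $\mu$-almost every alternative, the following holds $P_{\boldsymbol\omega,f}$-almost surely.*

*(i) If $d<\infty$, then for all large $n$,*
$$R_n\le C\Big(\varphi_d(n)+\sqrt{N_n\varphi_d(n)}\Big).$$
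*In particular, $\limsup R_n/N_n\le0$ whenever $N_n/\varphi_d(n)\to\infty$.*

*(ii) If $d=\infty$ and $N_n\to\infty$, then $R_n\le C\sqrt{N_n\lambda(N_n)}$ for all large $n$. In particular, $f$ is as good as $\mu$-almost every alternative.*

The time from which the bounds hold may depend on the alternative and on the play.

**Remark 2.** By Example 1, part (ii) contains Lehrer's theorem, with a rate. It also shows that his theorem holds without any proviso, under the worst-case valuation, for all action-independent signals.

**Remark 3.** Rustichini's benchmark involves mixed actions, but finitely many suffice. By the duality in Lemma 1, $\max_x\min_{q'\sim_Aq}u(q',x)$ is the maximum of $\ell(q)$ over the polyhedron
$$\{(x,\ell)\in\Delta(A)\times V_A:\ell\le u(\cdot,x)\},$$
which contains no line. Add to $A$ the lotteries $x$ that occur in its vertices. Such a lottery pays $u(\omega,x)$, and its signal consists of the action drawn and the signal of that action.

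This leaves $\sim_A$ unchanged and turns $v$ into Rustichini's benchmark. Since $w(\cdot,x)$ is convex, the regret against the always active scheme $x^*$ is at least $nw(q_n,x)-\sum_{t\le n}u(\omega_t,a_t)$. The payoffs of the actions drawn differ from those of the lotteries by bounded martingale differences. Hence Theorem 1, applied to the enlarged problem, contains Rustichini's theorem and extends it to a wide range of alternatives.

The next theorem concerns the necessity of the threshold.

**Theorem 2.** *(i) If $d<\infty$, no strategy is as good as all the alternatives $(b^*,I_a)$, $a,b\in A$, at every $\boldsymbol\omega$. Thus the wide range theorem holds for every $\mu$, without a threshold, if and only if $d=\infty$.*

*(ii) Suppose that $d=2$, or that the problem is that of Example 3. There are $c>0$ and a distribution $\mu$ with the following property. For every strategy $f$ there is a sequence $\boldsymbol\omega$ at which, for $\mu$-almost every alternative, almost surely,*
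$$\liminf_n N_n/\varphi_d(n)\ge c\qquad\text{and}\qquad\limsup_nR_n/N_n\ge c.$$

*(iii) Under the exact valuation, $d\in\{1,2,\infty\}$. If $d=1$, no strategy is as good as all the always active schemes $b^*$ at every $\boldsymbol\omega$.*

For Lehrer's original criterion, Theorems 1 and 2 therefore classify all finite problems. Either even stationary strategies cannot be matched, or the threshold has order exactly $\sqrt{n\log\log n}$, or there is no threshold.

Much more can be guaranteed against alternatives that cannot single out the periods of exploration.

**Theorem 3.** *(i) Let $d\ge2$, let $\mu$ be concentrated on action-blind alternatives, and let $\psi\ge1$ be nondecreasing with $\psi(n)\to\infty$. There is a strategy $f$ such that, at every $\boldsymbol\omega$:*

- *$f$ is as good as every atom of $\mu$;*
- *for $\mu$-almost every alternative, almost surely, $\limsup R_n/N_n\le0$ whenever $N_n\ge\psi(n)$ for all large $n$.*

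*(ii) Under the exact valuation, if $d<\infty$, there is a distribution $\mu$ on action-blind alternatives such that no strategy is, at every $\boldsymbol\omega$, as good as $\mu$-almost every alternative.*

Part (ii) applies to Example 2, and there it holds for the worst-case valuation as well.

**Remark 4.** Suppose that $\mu$ is concentrated on action-blind alternatives that are active infinitely often along every play. Then part (i) gives the wide range theorem with no proviso.

To see this, let $\nu_I(n)$ be the minimum of $N_n$ over all plays. By König's lemma, $\nu_I(n)\to\infty$. Choose $n_1<n_2<\cdots$ with $\mu\{\nu_I(n_k)<k\}\le2^{-k}$. Let $\psi(n)=k$ for $n_k\le n<n_{k+1}$, and $\psi(n)=1$ for $n<n_1$. By the Borel–Cantelli lemma, almost every alternative has $N_n\ge\psi(n)$ for all large $n$.

## 6. A Strategy with Graded Exploration

Throughout this section $d\ge2$. The strategy has a parameter $\kappa\in(0,1]$. If $d<\infty$, put $\gamma=\kappa^{d-1}$. If $d=\infty$, always take $\kappa=1$ and $\gamma=0$.

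Write $v=\max_kv_k$, where the $v_k$ are the linear pieces of the functions $w(\cdot,b)$. Put $\rho_{a,k}=v_k-u(\cdot,a)$. Then $|\rho_{a,k}|\le\Lambda$, action $a$ is adequate at $q$ exactly when $\rho_{a,k}(q)\le0$ for all $k$, and
$$R_n\le\sum_{a,b}\max_k\sum_{t\in T_n^{a,b}}\rho_{a,k}(\omega_t). \tag{3}$$

The first step concerns a single period. It combines the minimax argument of Blackwell (1956) with importance-weighted estimates, as in Piccolboni and Schindelhauer (2001). Its point is that each action is certified by actions that are played at least $\kappa$ times as often.

**Lemma 2.** *There is a constant $K\ge\Lambda$ with the following property. For every $\kappa$ and all weights $W_{a,k}\ge0$, there are $p\in\Delta(A)$ and functions $\hat\rho_{a,k}:A\times S\to\mathbb R$ such that, at every state $\omega$:*

*(a) $\sum_{a,k}W_{a,k}\,E\hat\rho_{a,k}\le0$;*

*(b) $E\hat\rho_{a,k}\ge p(a)\rho_{a,k}(\omega)-K\gamma$;*

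*(c) $|\hat\rho_{a,k}|\le K/\kappa$ and $E\hat\rho_{a,k}^2\le K^2p(a)/\kappa$.*

*The expectation is over an action $a'\sim p$ and a signal $s\sim\sigma(\cdot\mid\omega,a')$.*

*Proof.* We attach to each $q$ a *plan*, which consists of a mixed action $p$ and functions $\ell_{a,k}\in\mathbb R^\Omega$.

Let $d<\infty$. Define $i(a)$ as the largest $i\le d-1$ with $a\in B_i(q)$, and let $p(a)$ be proportional to $\kappa^{d-1-i(a)}$. Since $B_{d-1}(q)\neq\emptyset$, these numbers sum to at least 1.

If $i(a)=0$, then $p(a)\le\gamma$, and we set $\ell_{a,k}=0$. If $i(a)\ge1$, put $B=B_{i(a)-1}(q)$. Then $\rho_{a,k}(q')\le0$ for all $q'\sim_Bq$. Lemma 1, applied to $-\rho_{a,k}$, yields $\ell_{a,k}\in V_B$ with $\ell_{a,k}\ge\rho_{a,k}$ and $\ell_{a,k}(q)\le0$. Every $a'\in B$ satisfies $p(a')\ge\kappa p(a)$.

Let $d=\infty$. Take $B$ as in (1), and let $p$ be uniform on $B$. For $a\in B$ obtain $\ell_{a,k}\in V_B$ in the same way, and for $a\notin B$ set $\ell_{a,k}=0$.

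The sets and functions used come from finite lists that do not depend on $\kappa$. So there are finitely many plans, indexed by $j$, and a constant $Y$ independent of $\kappa$ such that
$$\ell_{j,a,k}(\omega)=\sum_{a',s}y_{j,a,k}(a',s)\,\sigma(s\mid\omega,a'),\qquad|y_{j,a,k}|\le Y.$$
Here $y_{j,a,k}(a',\cdot)=0$ unless $p_j(a')\ge\kappa p_j(a)$. Furthermore,
$$p_j(a)\ell_{j,a,k}\ge p_j(a)\rho_{a,k}-\Lambda\gamma. \tag{4}$$

Consider the zero-sum game in which the minimizer chooses $j$, the maximizer chooses $\omega$, and the payoff is $\sum_{a,k}W_{a,k}\,p_j(a)\ell_{j,a,k}(\omega)$. Against any $q$, the plan of $q$ pays at most 0. By the minimax theorem, some mixture $\pi$ of plans pays at most 0 at every $\omega$. Define
$$p=\sum_j\pi_jp_j,\qquad\hat\rho_{a,k}(a',s)=\frac{1}{p(a')}\sum_j\pi_jp_j(a)\,y_{j,a,k}(a',s).$$
The last sum is at most $Y\min\{p(a),p(a')/\kappa\}$ in absolute value. In particular it vanishes when $p(a')=0$, and we then set $\hat\rho_{a,k}(a',s)=0$.

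We obtain $E\hat\rho_{a,k}=\sum_j\pi_jp_j(a)\ell_{j,a,k}(\omega)$. This gives (a), and together with (4) it gives (b). Also, $|\hat\rho_{a,k}|\le Y/\kappa$ and $E|\hat\rho_{a,k}|\le Y|A|p(a)$. This gives (c), with $K=\max\{\Lambda,Y|A|\}$. ∎

Now let the parameter $\kappa_t$ of period $t$ be any function of $h_{t-1}$, and let $\gamma_t$ be the corresponding $\gamma$. Call period $t$ *relevant* to $(g,I)$ if $I(h_{t-1},a)=1$ for some $a$. Let $\Gamma_n$ be the maximum of $1/\kappa_t$ over the relevant periods $t\le n$, or 1 if there are none. Let $E_n$ be the sum of $\gamma_t$ over these periods.

**Proposition 1.** *There is a constant $C_0$, depending only on the problem, with the following property. For every $\mu$ and every rule $(\kappa_t)$ there is a strategy $f$ such that, for every $\boldsymbol\omega$, $(P_{\boldsymbol\omega,f}\times\mu)$-almost surely there is a finite $z_0$ for which*
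$$R_n\le C_0\Big(\frac{\Gamma_nN_n}{z}+z\log\log z+E_n\Big)\quad\text{for all }n\text{ and all }z\ge\max\{z_0,C_0\Gamma_n\}. \tag{5}$$

The proof mixes supermartingales over alternatives and learning rates, as do Chernov and Vovk (2010) and Koolen and van Erven (2015). It uses the product update of Cesa-Bianchi, Mansour and Stoltz (2007). Each process is stopped at a fixed level, which turns a bound on a $\mu$-average into a statement about almost every alternative.

*Proof.* By Taylor's theorem, there is an absolute constant $c_0\ge1$ such that
$$\frac{e^\xi}{1+y}\le1+\xi-y+c_0(\xi^2+y^2)\qquad\text{for }|\xi|,|y|\le\tfrac12. \tag{6}$$
Put $L=5c_0K^2$.

*The strategy.* For each alternative $(g,I)$, each $a,b,k$ and each integer $i\ge2$, put $\eta=2^{-i}$ and define a process $X_t$ with $X_0=1$. Let $\chi_t=1$ if
$$I(h_{t-1},a)=1,\qquad g(h_{t-1},a)=b,\qquad\eta L\le\kappa_t,\qquad X_{t-1}<i^2,$$
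and let $\chi_t=0$ otherwise. At period $t$, apply Lemma 2 with $\kappa_t$ and
$$W_{a,k}=\sum_b\sum_{i\ge2}i^{-2}\,2^{-i}\int\chi_tX_{t-1}\,d\mu.$$
Play the resulting mixed action $p_t$, and set
$$y_t=\eta\,\hat\rho_{a,k}(a_t,s_t),\qquad X_t=X_{t-1}(1+\chi_ty_t).$$
When $\chi_t=1$, (c) gives $|y_t|\le1/5$. Hence $0<X_t\le(6/5)^t$, and the weights are finite. They depend only on $h_{t-1}$, so this defines a strategy.

*The processes $X$ stay small.* Fix $\boldsymbol\omega$. By (a),
$$\Phi_t=\sum_{a,b,k}\sum_{i\ge2}i^{-2}\int X_t\,d\mu$$
is a supermartingale, and $\Phi_0<\infty$. A process that reaches $i^2$ does not move again. Therefore
$$\sum_{a,b,k,i}(P_{\boldsymbol\omega,f}\times\mu)\big(X_t\ge i^2\text{ for some }t\le n\big)\le E\Phi_n\le\Phi_0 .$$
Let $n\to\infty$ and apply the Borel–Cantelli lemma. Almost surely, for all large $i$ and all $a,b,k$, we have $X_t<i^2$ for all $t$.

*From estimates to payoffs.* Fix an alternative and $a,b,k,i$. Let
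$$\xi_t=\mathbb 1_{\{a_t=a\}}\big(\eta\rho_{a,k}(\omega_t)-L\eta^2/\kappa_t\big).$$
When $\chi_t=1$, we have $|\xi_t|\le2K\eta\le2/5$. Conditionally on $h_{t-1}$, (b) and (c) then give
$$E(\xi_t-y_t)\le\eta K\gamma_t-L\eta^2p_t(a)/\kappa_t,\qquad E(\xi_t^2+y_t^2)\le5K^2\eta^2p_t(a)/\kappa_t.$$
By (6), $E[e^{\xi_t}/(1+y_t)]\le1+\eta K\gamma_t$. Consequently
$$U_n=X_n^{-1}\exp\sum_{t\le n}\chi_t(\xi_t-\eta K\gamma_t)$$
is a positive supermartingale that starts at 1. By the maximal inequality, it ever reaches $i^2$ with probability at most $i^{-2}$. So, almost surely, for all large $i$ and all $a,b,k$, we also have $U_n<i^2$ for all $n$.

*Conclusion.* Take $i$ so large that both bounds hold, and take $n$ with $2^i\ge L\Gamma_n$. For $t\le n$, the last two conditions in the definition of $\chi_t$ then follow from the first. Since $X_nU_n<i^4$,
$$\sum_{t\in T_n^{a,b}}\rho_{a,k}(\omega_t)\le L\,2^{-i}\,\Gamma_nN_n+KE_n+4\cdot2^i\log i.$$
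Given $z$, choose $i$ with $z\le2^i<2z$. For large $z$ we have $\log i\le2\log\log z$. Now (3) yields (5). ∎

## 7. The Proofs of the Theorems

### 7.1 Proof of Theorem 1

Let $d<\infty$. Take $\kappa_t=(\lambda(t)/t)^{1/d}$, which is nonincreasing, and write $\varphi=\varphi_d(n)$. For every alternative,
$$\Gamma_n\le\frac{\varphi}{\lambda(n)},\qquad E_n\le\lambda(n)^{1-1/d}\sum_{t\le n}t^{-1+1/d}\le d\varphi.$$
Apply (5) with $z=C_0(\varphi+\sqrt{N_n\varphi})/\lambda(n)$. This number is at least $C_0\Gamma_n$, tends to infinity, and is at most $2C_0n$. Thus $\log\log z\le2\lambda(n)$ for large $n$, and each of the three terms in (5) is $O(\varphi+\sqrt{N_n\varphi})$.

If $d=\infty$, then $\Gamma_n=1$ and $E_n=0$. Apply (5) with $z=\sqrt{N_n/\lambda(N_n)}$.

In both cases, Fubini's theorem gives the stated order of the quantifiers. ∎

### 7.2 Proof of Theorem 2(i) and (iii)

In the negative results we draw the states at random, independently of the decision maker's randomization. By Fubini's theorem, a failure that has positive probability also has positive probability at some fixed $\boldsymbol\omega$.

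*Part (i).* Fix $f$, and fix $q$ with $d(q)<\infty$. Let the states be i.i.d. with law $q$. There are a nonempty $B$ and a time $n$ such that the following event has positive probability: after time $n$ only actions in $B$ are played, and each of them is played infinitely often.

By (1), there are $a\in B$, $q'\sim_Bq$ and $b$ with $w(q',b)>u(q',a)$. Change the law of the states after time $n$ to $q'$. Every history in which only actions in $B$ are played after time $n$ keeps its probability, and hence so does the event.

On this event, by the martingale strong law, the empirical distribution of the states over the periods in which $a$ is played tends to $q'$ almost surely. Against $(b^*,I_a)$ we get $R_n/N_n\to w(q',b)-u(q',a)>0$. The equivalence in (i) now follows from Theorem 1(ii).

*Part (iii).* We use the following lemma.

**Lemma 3.** *Under the exact valuation, suppose that $d<\infty$. There are $q$ and $q'$ such that, with $B$ the set of optimal actions at $q$, all the actions in $B$ have the same payoff function, $q'\sim_Bq$, and no action in $B$ is optimal at $q'$.*

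*Proof.* By Lemma 1, each set $\{q:B\subseteq\mathrm{Ad}_q(B)\}$ is closed. By (1), the nonempty set $\{q:d(q)<\infty\}$ is therefore relatively open. It contains a point $q$ at which no two actions with different payoff functions tie. For the set $B$ of optimal actions at $q$, (1) gives $B\not\subseteq\mathrm{Ad}_q(B)$, and this provides $q'$. ∎

For this $q$ we have $B_1(q)\subseteq B$ and $\mathrm{Ad}_q(B)=\emptyset$. Hence $d\le2$.

The case $d=1$ is the familiar hopeless one. There is a $q$ such that each action $a$ is suboptimal at some $q_a\sim_Aq$. The law of the play under i.i.d. states is the same for all the $q_a$. With positive probability, some fixed action $a$ has upper frequency at least $1/|A|$. Under $q_a$, the regret against an action that is optimal at $q_a$ then has $\limsup R_n/n>0$. ∎

### 7.3 Proof of Theorem 2(ii)

We first treat a finite horizon. A *test* consists of two actions $a,b$ and a rule that selects periods on the basis of the observed history and the current action. The rule selects only periods in which $a$ is played. The *gain* of the test is $G(T;a,b)$, where $T$ is the selected set.

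**Lemma 4.** *Under the hypothesis of Theorem 2(ii), there are $c,\delta\in(0,1)$ with the following property. For all integers $r\ge1$ and $M\ge\delta^{-r}/c$, there are a random sequence of $M^dr$ states and an independent random test that never selects more than $Mr$ periods, such that against every strategy the gain is at least $cMr$ with probability at least $c\delta^r$.*

*Proof when $d=2$.* Take $q$ with $d(q)=2$, and put $B=B_1(q)$. This set is nonempty and differs from $A$. For each action $a$ choose $q_a$ at which $a$ is not adequate, with $q_a\sim_Aq$ if $a\notin B$, and $q_a\sim_Bq$ if $a\in B$. Choose $b_a$ and a piece $\ell_a$ of $w(\cdot,b_a)-u(\cdot,a)$ with $\ell_a(q_a)>0$.

For $a\in B$, move $q_a$ slightly toward the average of all these distributions. This preserves $q_a\sim_Bq$ and $\ell_a(q_a)>0$. We obtain $\varepsilon>0$ and $\delta\in(0,1)$ with
$$\ell_a(q_a)\ge\varepsilon\quad(a\in A),\qquad q_a\ge\delta q_{a'}\quad(a\in B,\ a'\in A).$$
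Put $\beta=\varepsilon/(4|A|(\Lambda+\varepsilon))$.

Divide the horizon into $M$ blocks of length $Mr$. Draw $\alpha$ uniformly from $A\setminus B$. Independently for each block, give it the label $\alpha$ with probability $1-\beta$, and otherwise a uniform label from $B$. In a block with label $a$, the states are i.i.d. with law $q_a$. The law of the play does not depend on $\alpha$.

A *probe* is a period in which an action outside $B$ is played. A block is *probed* if it contains at least $r$ probes.

The test draws $a$ uniformly from $A$ and takes $b=b_a$. If $a\notin B$, it selects, among the first $r$ probes of each block, those in which $a$ is played. If $a\in B$, it draws a uniform block $Q$ and selects the periods of $Q$ in which $a$ is played. The gain is at least $Z=\sum_{t\in T}\ell_a(\omega_t)$.

*Case 1: the expected number of probed blocks is at least $M/2$.* For some $a\notin B$, the test with this $a$ has $E|T|\ge Mr/(2|A|)$. The same holds conditionally on $\alpha=a$. Given the labels and the past, the current state is independent of the current action. The blocks whose label is not $\alpha$ contain at most $\beta Mr$ selected periods in expectation. Hence
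$$E[Z\mid\alpha=a]\ge\varepsilon E|T|-(\Lambda+\varepsilon)\beta Mr\ge\frac{\varepsilon Mr}{4|A|}.$$
Since $Z\le\Lambda Mr$, we have $Z\ge\varepsilon Mr/(8|A|)$ with conditional probability at least $\varepsilon/(8|A|\Lambda)$. The probability that $\alpha=a$ and that the test draws $a$ is at least $|A|^{-2}$.

*Case 2: the block $Q$ is unprobed with probability at least $1/2$.* We may assume $M\ge2$, so that actions in $B$ fill at least half of any unprobed block. For some $a\in B$, the event
$$F=\{Q\text{ is unprobed, and }a\text{ is played in it at least }Mr/(2|A|)\text{ times}\}$$
then has probability at least $1/(2|A|)$.

The event that $Q$ has label $a$ has probability $\beta/|B|$ and is independent of the history before $Q$. Within $Q$, only the signals of probes depend on the label. Each such signal is at least $\delta$ times as likely under label $a$ as under any other label. Therefore
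$$P(F\mid Q\text{ has label }a)\ge\delta^rP(F)\ge\frac{\delta^r}{2|A|}.$$

Given this label, $Z-|T|\ell_a(q_a)$ is a sum of martingale differences, with variance at most $\Lambda^2Mr$. By Chebyshev's inequality, it is below $-\varepsilon Mr/(4|A|)$ with probability at most $16|A|^2\Lambda^2/(\varepsilon^2Mr)$. If $c$ is small enough, this is at most $\delta^r/(4|A|)$.

So $Z\ge\varepsilon Mr/(4|A|)$ with conditional probability at least $\delta^r/(4|A|)$. The probability that $Q$ has label $a$ and that the test draws $a$ is at least $\beta|A|^{-2}$. In both cases the claim follows for small $c$. ∎

*Proof for Example 3.* The whole horizon is the block of level 0. For $i<d$, each block of level $i$ is divided into $M$ equal *children* of level $i+1$. Blocks of level $d$ thus have length $r$. For $1\le j\le d-1$, coordinate $\omega^j$ is constant on each block of level $j$, where it equals an independent uniform sign.

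A *probe* of a block of level $i$ is one of its periods in which an action of rank less than $i$ is played. The block is *probed* if it has at least $r$ probes. Its *marks* are the first $r$ probes of each of its children.

The test draws an action $a$ uniformly, say of rank $i$, and then a uniform block of level $i$. It selects the marks of that block in which $a$ is played. If $a=(i,\tau)$ it takes $b=(i,-\tau)$, and if $a=o$ it takes $b=(1,1)$.

By (2), the gain for $a=o$ is at least $3|T|/4$. For $a=(i,\tau)$, if the sign of the block is $-\tau$, the gain is at least
$$\Big(2\cdot4^{-i}-\sum_{j>i}4^{-j}\Big)|T|\ge4^{-d}|T|.$$
This uses the fact that the coordinates $j<i$ are constant on the block.

Choose a uniform block $Q_d$ of level $d$, independently of the play, and let $Q_0\supset\dots\supset Q_d$ be the blocks that contain it. The first of these is never probed, and the last always is. So for some fixed $i<d$, with probability at least $1/d$, $Q_i$ is unprobed while $Q_{i+1}$ is probed. Since $Q_{i+1}$ is a uniform child of $Q_i$, with probability at least $1/(2d)$ the block $Q_i$ is unprobed and has at least $M/(2d)$ probed children.

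In that event $Q_i$ has at least $Mr/(2d)$ marks. Fewer than $r$ of them have actions of rank less than $i$, and the others have actions of rank $i$. We may assume $M\ge4d$. Then, for some fixed action $a$ of rank $i$, the event
$$F=\{Q_i\text{ is unprobed, and }a\text{ is played in at least }Mr/(8d)\text{ of its marks}\}$$
has probability at least $1/(4d)$.

If $a=o$, the gain is large on $F$. Suppose that $a=(i,\tau)$. The event $F$ depends only on the history up to the end of $Q_i$. Reversing the sign of $Q_i$ affects only the signals of its probes, and changes the probability of each by a factor of at most 3. So the probability that $F$ occurs and that the sign is $-\tau$ is at least $3^{-r}P(F)/2$.

The test draws $a$ with probability at least $1/(2d)$. Altogether, the gain is at least $4^{-d}Mr/(8d)$ with probability at least $3^{-r}/(16d^2)$. ∎

*Completion of the proof.* Fix an integer $D\ge\max\{8\Lambda/c,\ 2/(c\delta)\}$. For $k\ge1$ put
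$$M_k=D^k,\qquad r_k=\Big\lceil\frac{\log(k+1)}{\log(1/\delta)}\Big\rceil,\qquad L_k=M_kr_k.$$
Then $\delta^{r_k}\ge\delta/(k+1)$ and $M_k\ge\delta^{-r_k}/c$.

Divide time into consecutive epochs of lengths $M_k^dr_k$, and let $n_k$ be the end of epoch $k$. We have $M_k^dr_k\le n_k\le2M_k^dr_k$, so $\lambda(n_k)$ has the order of $r_k$. Hence $\varphi_d(n_k)$ has the order of $L_k$.

In each epoch draw states and a test as in Lemma 4, independently across epochs. The tests define a random alternative, whose law is $\mu$. Throughout epoch $k$ it recommends the action $b$ of the $k$-th test. It is active in the periods that this test selects, and also in the first $L_k/D$ periods of the epoch.

For $n$ in epoch $k\geq2$ we have $N_n\ge L_{k-1}/D$, which has the order of $\varphi_d(n_k)\ge\varphi_d(n)$. So $\liminf N_n/\varphi_d(n)$ is bounded below by a positive constant, along every play.

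Fix $f$. Given everything that happened in the earlier epochs, the $k$-th test gains at least $cL_k$ with probability at least $c\delta/(k+1)$. These bounds have an infinite sum. By Lévy's conditional Borel–Cantelli lemma, such a gain occurs for infinitely many $k$, almost surely.

Apart from the periods selected by the $k$-th test, the number of active periods up to $n_k$ is at most
$$\sum_{j<k}L_j+\sum_{j\le k}L_j/D\le4L_k/D.$$
Each of them changes the regret by at most $\Lambda$. Thus, almost surely, for infinitely many $k$,
$$R_{n_k}\ge cL_k-4\Lambda L_k/D\ge cL_k/2\qquad\text{and}\qquad N_{n_k}\le2L_k.$$
By Fubini's theorem, this holds $(P_{\boldsymbol\omega,f}\times\mu)$-almost surely at some fixed $\boldsymbol\omega$. Decreasing $c$ completes the proof. ∎

### 7.4 Proof of Theorem 3

*Part (i).* By Theorem 1(ii), we may assume $d<\infty$. For an action-blind alternative, the relevant periods are the active ones. Both $I_t=I(h_{t-1},\cdot)$ and $N_t$ are determined by $h_{t-1}$. Apply Proposition 1 with
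$$\kappa_t=\frac12\Big(\psi(t)^{-1/3}+\int I_tN_t^{-1/3}\,d\mu\Big),$$
where the integrand is 0 if $I_t=0$.

Along every play, the integrand tends to 0 for each alternative. By dominated convergence, $\kappa_t\to0$. Hence $E_n=o(N_n)$ whenever $N_n\to\infty$.

If $N_n\ge\psi(n)$, then $\Gamma_n\le2N_n^{1/3}$. For an atom $\theta$ with $N_n\geq1$, we have $\Gamma_n\le2N_n^{1/3}/\mu(\{\theta\})$. In either case, (5) with $z=N_n^{2/3}$ gives $\limsup R_n/N_n\le0$.

*Part (ii).* Take $q$, $q'$ and $B$ from Lemma 3. Fix $b\in B$, and fix $b'$ with $u(q',b')-u(q',b)=2\varepsilon>0$. Choose $\beta>0$ so small that, at $(1-\beta)q+\beta q'$, action $b$ is better than every action outside $B$ by at least some $\varepsilon'>0$.

Divide time into consecutive blocks, so that each of the lengths $1!,2!,3!,\dots$ occurs infinitely often. A block of length $k!$ is a *$k$-block*. Label the blocks independently, by $q'$ with probability $\beta$ and by $q$ otherwise. Within a block, draw the states independently from its label.

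Here a block is *probed* if some action outside $B$ is played in it. Since $q'\sim_Bq$, the play in a block, up to and including the first such action, is independent of the label.

We use two families of action-blind alternatives.

The first is $(b^*,J_k)$, $k\ge1$. The function $J_k$ is active in a period of a $k$-block if no action outside $B$ was played earlier in that block.

The second is $(b'^*,J^x)$, $x\in[0,1]$. It is defined by a procedure that runs in successive stages $k=1,2,\dots$. Stage $k$ starts with $y=0$ and $m=1/12$, and handles the subsequent $k$-blocks one at a time:

1. During the block, $J^x$ is active if and only if $y\le x<y+m$.
2. After the block, $y$ is increased by $m$. Then $m$ is halved if the block was probed, and doubled otherwise.
3. If $y\ge1/3$, the stage ends.

At all other times $J^x$ is inactive. Since $m\le1/12+y$ throughout, the intervals used in a stage are disjoint subsets of $[0,1]$.

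Let $\mu$ give mass $2^{-k-1}$ to $(b^*,J_k)$, and spread the remaining half uniformly over $x$. Suppose that $f$ is, at every $\boldsymbol\omega$, as good as $\mu$-almost every alternative.

A $k$-block contributes to the regret against $(b^*,J_k)$ only through its first action outside $B$. Given the past, its expected contribution is at least $\varepsilon'$ times the probability that it is probed. The block has between 1 and $k!$ active periods. By the martingale strong law, the proportion of probed $k$-blocks must tend to 0, almost surely. Consequently every stage ends almost surely, for otherwise $m$ would tend to infinity.

In a given stage, let $U$ and $V$ be the sums of $m$ over the unprobed and the probed blocks, respectively. The final value of $m$ is $1/12+U-V/2$, which is positive. Also $U+V\ge1/3$. Therefore $U\ge1/18$.

Call a $k$-block a *hit* if it is unprobed, has label $q'$, and satisfies
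$$\sum_t[u(\omega_t,b')-u(\omega_t,b)]\ge\varepsilon k!,$$
where the sum is over the block. Given the past, the probability of a hit is at least $\beta$ times the probability that the block is unprobed, minus a number $\delta_k$. By the weak law of large numbers, we may take $\delta_k\to0$.

Now draw $x$ uniformly, and sum over the blocks of stage $k$ with weights $m$. The probability that $J^x$ is active in a hit during stage $k$ is at least $\beta\,EU-\delta_k\ge\beta/18-\delta_k$. Hence, with probability at least $\beta/18$, this happens in infinitely many stages.

The function $J^x$ is active in at most one block of each stage, and $\sum_{j<k}j!=o(k!)$. On the event just described, $N_n\to\infty$ and $\limsup R_n/N_n\ge\varepsilon$. By Fubini's theorem, this contradicts the assumption on $f$. ∎

## 8. Final Remarks

### 8.1 A Reacting Nature

Lemma 2 holds at every state. Theorems 1 and 3(i) therefore remain valid, with the same proofs, when nature chooses each state as a function of the past play. The negative results need only fixed sequences of states.

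### 8.2 Thresholds and Rates

The strategy of Theorem 1 is tuned for the threshold. When $d=2$, its bound against an always active alternative is of order $n^{3/4}\lambda(n)^{1/4}$, which is weaker than the known $n^{2/3}$ for stationary strategies.

Section 6 uses only that the depth is at least $d$, so it can always be applied with $d=2$ when the depth is at least 2. The choices $\kappa_t=(\lambda(t)/t)^{1/3}$ and $z=(n/\lambda(n))^{2/3}$ then give $R_n=O(n^{2/3}\lambda(n)^{1/3})$ against $\mu$-almost every alternative. This strategy guarantees less against rarely active alternatives.

### 8.3 What Remains Open

Two questions remain under the worst-case valuation. First, for $3\le d<\infty$ we have shown that some threshold is needed in every problem, and that $\varphi_d$ is sharp in one problem of depth $d$. We do not claim that it is sharp in all of them. Second, Theorem 3(ii) covers the worst-case valuation only when it agrees with the exact one. We do not know in exactly which other problems action-blind alternatives require a threshold.
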